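# Short Proofs of the Last-Iterate Lower Bounds for Optimistic Matrix Mirror-Prox in Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Vlatakis-Gkaragkounis, and Xiong [SVX26] showed that two optimistic methods converge only polynomially on fixed games with one qubit per player. We give shorter, self-contained proofs of both theorems, for the same games and with the same leading constants. First, for optimistic gradient descent–ascent (OGDA), we observe that the increment at a pure state points at half the Bloch angle of that state. Each projected update then obeys one exact law-of-sines identity, which yields both convergence and the rates $4/(\eta t)$ for the distance and $4/(\eta t)^3$ for the duality gap. The proof needs no mirror-descent inequality, and it extends the theorem from step sizes $\eta\le1/8$ to all $\eta>0$. Second, for optimistic matrix multiplicative weights updates (OMMWU), we read the distance, the gap, and the relative entropy off a single angle.

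## 1 Introduction

In a quantum zero-sum game, two players choose density matrices and receive opposite payoffs that are bilinear in their choices. For a single qubit, the strategy space is a Euclidean ball. Its curved boundary lets an algorithm reach the pure states quickly and then move along them slowly. This paper analyzes that motion by following the direction of a Bloch vector.

### 1.1 Prior works and a motivating question

Jain and Watrous [JW09] approximated equilibria of these games by matrix multiplicative weights. Vasconcelos et al. [VVMP+25] improved the dependence on the accuracy from $1/\varepsilon^2$ to $1/\varepsilon$ by averaging the iterates of optimistic matrix mirror-prox. The entropic version of that method is OMMWU. The Euclidean version is OGDA, which goes back to Popov [Pop80].

For classical matrix games, Wei et al. [WLZL21] proved that the last iterates of both versions converge geometrically, assuming a unique equilibrium in the entropic case. They also found a skew-symmetric game on a curved planar domain where OGDA is polynomially slow [WLZL21, Theorem 9]. Su et al. [SVX26] adapted this example to qubits and found its exact rate (their Theorem 4.9). They also showed that OMMWU can be polynomially slow at a unique, strictly complementary equilibrium (their Theorem 5.2).

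The OGDA theorem has the longest proof in [SVX26]. After the iterates become pure, that proof imports an energy inequality [WLZL21, Lemma 1] and classifies cluster points to get convergence. It then compares the played and auxiliary sequences through a separate contraction estimate. Finally, it expands the normalized update up to a cubic remainder. The energy inequality and the contraction estimate both require a small step size. We ask:

> *Can convergence and its exact rate both be read directly from the geometry of one update?*

### 1.2 Our contributions

We prove both polynomial-convergence theorems of [SVX26] in full. No result from that paper or from the optimization literature is used without proof.

**OGDA for every step size.** Theorem 3.3 contains [SVX26, Theorem 4.9] and removes its assumption $\eta\le1/8$. One trigonometric identity replaces the four arguments listed above. This is the main simplification.

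**OMMWU from one angle.** Theorem 4.3 is [SVX26, Theorem 5.2]. Here we keep the original mechanism and shorten the proof. We do not need the sign argument linking the two players, the exact gap along the trajectory, or the expansions of the Bloch coordinates.

For completeness, Appendix A gives the other two lower bounds of [SVX26], on uniform averaging and on delays across initializations. We claim no new idea for those.

### 1.3 Our techniques

**The OGDA increment bisects an angle.** Projection onto a ball preserves direction, so the normalizing factor never has to be expanded. Suppose the auxiliary state has angle $\phi$ and the gradient is evaluated at angle $\theta$. The new angle $\psi$ then satisfies
$$\sin(\phi-\psi)=\eta\sin(\theta/2)\,\sin(\psi-\theta/2).$$
The signs in this identity make the auxiliary angles eventually monotone. The sizes of its two sides give the rate.

**OMMWU iterates can be replaced by pure states.** Bob converges exponentially fast whatever Alice does. The played pair is therefore exponentially close to a pure pair in which Bob is at equilibrium. All three errors reduce to the sine of half of Alice's angle.

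### 1.4 Acknowledgment and AI disclosure

The games and their rates are due to [SVX26]. So are the reduction of OGDA to a disk, the argument that it reaches the boundary, the unrolling of OMMWU, and the explanation of its slowness by a tilted eigenvector. That paper also uses polar angles to explain both examples, although its proofs run in Cartesian coordinates. Taking reciprocals to solve a quadratic recurrence is classical; it appears in [SVX26] and, for alternating projections, in [OSW21, Lemma 3.1]. The new ingredient here is Lemma 3.2 and the analysis built on it. This paper was written by an AI model.

## 2 Preliminaries and Notations

### 2.1 Density matrices and Bloch vectors

Let $X,Y,Z$ be the Pauli matrices, and put $P=(I+Z)/2$ and $Q=I-P$. The set $\mathcal D_2$ of qubit states consists of the matrices $\frac12(I+xX+yY+zZ)$ with $x^2+y^2+z^2\le1$. A state is pure, that is, a rank-one projector, exactly when equality holds. The only state with $z=1$ is $P$.

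All our iterates will have $y=0$. For $r=(x,z)\in\mathbb R^2$, write
$$\rho(r)=\tfrac12(I+xX+zZ),\qquad n(\theta)=(\sin\theta,\cos\theta),\qquad e=(0,1),$$
so that $\rho(e)=P$. The matrices $I,X,Y,Z$ are orthogonal with squared Frobenius norm $2$. Hence the Frobenius distance and the Frobenius projection $\Pi$ onto $\mathcal D_2$ satisfy
$$\|\rho(r)-\rho(r')\|_F=\frac{|r-r'|}{\sqrt2},\qquad \Pi\big(\rho(r)+cI\big)=\rho\Big(\frac{r}{\max\{1,|r|\}}\Big)\quad(c\in\mathbb R).\tag{2.1}$$
We also write $\Pi(r)=r/\max\{1,|r|\}$.

### 2.2 Games, equilibria, and error measures

A game is a Hermitian matrix $U$ with $\|U\|_{\rm op}\le1$. Alice chooses $\alpha\in\mathcal D_2$ to minimize $f(\alpha,\beta)=\operatorname{Tr}[U(\alpha\otimes\beta)]$, and Bob chooses $\beta\in\mathcal D_2$ to maximize it. Their gradients are $A(\beta)=\nabla_\alpha f$ and $B(\alpha)=\nabla_\beta f$. The duality gap of $\Psi=(\alpha,\beta)$ is
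$$G(\Psi)=\max_{\beta'}f(\alpha,\beta')-\min_{\alpha'}f(\alpha',\beta).$$
It is nonnegative and vanishes exactly at the Nash equilibria. It is Lipschitz, being a maximum of uniformly Lipschitz functions.

We write $\operatorname{dist}_F(\Psi)$ for the distance from $\Psi$ to the equilibrium set, in the norm $(\|\alpha\|_F^2+\|\beta\|_F^2)^{1/2}$. In both main games the equilibrium is $\Psi^*=(P,P)$. The relative entropy from it to a positive definite pair is
$$S(\Psi^*\|\Psi)=S(P\|\alpha)+S(P\|\beta),\qquad S(P\|\sigma)=-\operatorname{Tr}[P\log\sigma].$$
The notation $a_t\sim b_t$ means $a_t/b_t\to1$. Implicit constants may depend on the step size.

### 2.3 Optimistic updates

Fix $\eta>0$. Both methods keep a played pair $\Psi_t=(\alpha_t,\beta_t)$ and an auxiliary pair $\widehat\Psi_t=(\widehat\alpha_t,\widehat\beta_t)$, with $\widehat\Psi_0=\Psi_0$. They update by
$$\begin{aligned}
\alpha_{t+1}&=M(\widehat\alpha_t,-\eta A(\beta_t)),&\beta_{t+1}&=M(\widehat\beta_t,\eta B(\alpha_t)),\\
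\widehat\alpha_{t+1}&=M(\widehat\alpha_t,-\eta A(\beta_{t+1})),&\widehat\beta_{t+1}&=M(\widehat\beta_t,\eta B(\alpha_{t+1})).
\end{aligned}\tag{2.2}$$
OGDA uses $M(\sigma,H)=\Pi(\sigma+H)$. OMMWU uses $M(\sigma,H)=\Lambda(\log\sigma+H)$, where $\Lambda(H)=\exp(H)/\operatorname{Tr}[\exp(H)]$.

The pair played at time $t\ge1$ results from $t-1$ auxiliary steps and one played step. For a sequence $(c_s)$, we accordingly define the $t$-term sum
$$\Sigma_t[c]=\sum_{s=1}^{t-1}c_s+c_{t-1}.$$

## 3 Last-Iterate Lower Bounds for OGDA

### 3.1 Game construction

Following [SVX26, Section 4.4], take
$$U_{\rm G}=\tfrac14\big((I-Z)\otimes X-X\otimes(I-Z)\big).$$
The triangle inequality gives $\|U_{\rm G}\|_{\rm op}\le1$. Let $r=(x,z)$ and $r'=(x',z')$ be the $X$- and $Z$-coordinates of arbitrary states $\alpha$ and $\beta$. Each ranges over the unit disk. With $g(x,z)=(1-z,x)$, we have
$$f(\alpha,\beta)=\tfrac14\big(\langle g(r),r'\rangle-x\big)=-f(\beta,\alpha),\qquad B(\alpha)=-A(\alpha)=\tfrac14\big((1-z)X+xZ-xI\big).\tag{3.1}$$

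**Lemma 3.1 (Equilibrium and gap).** *The game $U_{\rm G}$ has value zero and the unique equilibrium $(P,P)$. Its gap is*
$$G(\alpha,\beta)=\tfrac14\big(|r-e|-x\big)+\tfrac14\big(|r'-e|-x'\big).\tag{3.2}$$

*Proof.* The maximum of $\langle g(r),r'\rangle$ over the disk is $|g(r)|=|r-e|$. This gives the first term, and skew-symmetry gives the second. Since $|r-e|>x$ unless $z=1$, the gap vanishes exactly at $(P,P)$, where $f=0$. ∎

Start OGDA at $(I/2,I/2)$. By (2.1), (3.1), and induction, $\alpha_t=\beta_t=\rho(r_t)$ and $\widehat\alpha_t=\widehat\beta_t=\rho(\widehat r_t)$, where $r_0=\widehat r_0=0$ and
$$r_{t+1}=\Pi\big(\widehat r_t+\tfrac\eta2\,g(r_t)\big),\qquad \widehat r_{t+1}=\Pi\big(\widehat r_t+\tfrac\eta2\,g(r_{t+1})\big).\tag{3.3}$$
Write $r_t=(x_t,z_t)$ and $\widehat r_t=(\widehat x_t,\widehat z_t)$.

### 3.2 Why the construction delays convergence

On the unit circle, both updates in (3.3) are instances of the following lemma.

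**Lemma 3.2 (Half-angle identity).** *Let $\phi,\theta\in(0,\pi/2]$. Then $\Pi\big(n(\phi)+\frac\eta2g(n(\theta))\big)=n(\psi)$, where $\psi$ lies in the closed interval between $\phi$ and $\theta/2$, and*
$$\sin(\phi-\psi)=\eta\sin(\theta/2)\,\sin(\psi-\theta/2).\tag{3.4}$$
*In particular, if $\theta/2\le\phi$, then $0\le\phi-\psi\le2\eta\psi^2$.*

*Proof.* We have
$$g(n(\theta))=(1-\cos\theta,\ \sin\theta)=2\sin(\theta/2)\,n(\theta/2).$$
The vector being projected is thus $n(\phi)+\eta\sin(\theta/2)\,n(\theta/2)$. Both summands lie in the first quadrant, so their sum has length at least one and its angle $\psi$ lies between $\phi$ and $\theta/2$. The component of the sum perpendicular to $n(\psi)$ is zero, which is (3.4).

If $\theta/2\le\phi$, then $\theta/2\le\psi\le\phi$, and the right side of (3.4) is at most $\eta\psi^2$. The last claim follows from $u\le2\sin u$ on $[0,\pi/2]$. ∎

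When the three angles are small and nearly equal, (3.4) says that a step lowers the angle by about $\eta\phi^2/4$. The proof below shows that the trajectory enters this regime.

### 3.3 Proof of lower bounds

**Theorem 3.3 (OGDA for every step size).** *For every fixed $\eta>0$, OGDA on $U_{\rm G}$ from $(I/2,I/2)$ satisfies*
$$\operatorname{dist}_F(\Psi_t)\sim\frac4{\eta t},\qquad G(\Psi_t)\sim\frac4{\eta^3t^3}.$$
*Both errors are positive at every iteration, and there is $c_\eta>0$ with $\operatorname{dist}_F(\Psi_t)\ge c_\eta/(t+1)$ for all $t\ge0$.*

*Proof.*

**Step 1: Reach the circle.** By induction, all iterates and increments in (3.3) have nonnegative coordinates. Since $g(0)=(1,0)$, we have $x_1>0$ and $z_1=0$, and hence $\widehat x_1>0$. Since $|g|\le2$ on the disk, each projection divides by at most $1+\eta$. Therefore
$$x_{t+1},\ \widehat x_{t+1}\ \ge\ \widehat x_t/(1+\eta)>0\qquad(t\ge1).$$

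Suppose that $|\widehat r_t|<1$ for all $t$. Then no auxiliary projection is active, so $\widehat x_t\ge\widehat x_1$ and $x_{t+1}\ge\widehat x_1/(1+\eta)$ for $t\ge1$. This makes $\widehat z_t=\frac\eta2\sum_{s=1}^tx_s$ unbounded, which is impossible.

So some $\widehat r_t$ is a unit vector. The increments are nonnegative, so all later played and auxiliary vectors are unit vectors too. Thus there is $T$ such that
$$r_t=n(\theta_t),\qquad\widehat r_t=n(\phi_t),\qquad\theta_t,\phi_t\in(0,\pi/2]\qquad(t\ge T).$$

**Step 2: Order the angles.** By Lemma 3.2, $\theta_{t+1}$ lies between $\phi_t$ and $\theta_t/2$, and $\phi_{t+1}$ lies between $\phi_t$ and $\theta_{t+1}/2$.

Suppose that $\theta_t/2>\phi_t$ for all $t\ge T$. Then $\theta_{t+1}\le\theta_t/2$, so $\theta_t\to0$. Also $\phi_{t+1}<\theta_{t+1}/2$ forces $\phi_t\le\phi_{t+1}$, so $\theta_t>2\phi_T>0$. This is a contradiction.

Hence $\theta_t/2\le\phi_t$ for some $t\ge T$. For that $t$,
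$$\theta_t/2\le\theta_{t+1}\le\phi_t,\qquad\text{and consequently}\qquad\theta_{t+1}/2\le\phi_{t+1}\le\phi_t.\tag{3.5}$$
The second chain restores the hypothesis at time $t+1$. So (3.5) holds for all large $t$, and we consider only such $t$ in Steps 3 and 4.

**Step 3: Obtain convergence.** The angles $\phi_t$ are positive and nonincreasing, so $\delta_t=\phi_t-\phi_{t+1}\ge0$ tends to zero. For the auxiliary update, (3.4) reads
$$\sin\delta_t=\eta\sin(\theta_{t+1}/2)\,\sin(\phi_{t+1}-\theta_{t+1}/2).\tag{3.6}$$
Since $\theta_{t+1}\le\phi_t$, the last angle is at least $\theta_{t+1}/2-\delta_t$. The sine is increasing and $1$-Lipschitz on $[-\pi/2,\pi/2]$, so
$$\delta_t\ge\eta\sin^2(\theta_{t+1}/2)-\eta\delta_t.$$
Thus $\theta_t\to0$.

**Step 4: Read off the rates.** By (3.5), the last claim of Lemma 3.2 applies to both updates:
$$0\le\phi_t-\theta_{t+1}\le2\eta\theta_{t+1}^2,\qquad0\le\phi_t-\phi_{t+1}\le2\eta\phi_{t+1}^2.$$
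Hence $\phi_t\to0$ and $\theta_{t+1}\sim\phi_t\sim\phi_{t+1}$. Now (3.6) gives $\delta_t\sim\eta\phi_t^2/4$, so
$$\frac1{\phi_{t+1}}-\frac1{\phi_t}=\frac{\delta_t}{\phi_t\phi_{t+1}}\longrightarrow\frac\eta4.$$
Summing gives $1/\phi_t\sim\eta t/4$, and therefore $\theta_t\sim4/(\eta t)$. By (2.1) and (3.2),
$$\operatorname{dist}_F(\Psi_t)=|r_t-e|=2\sin\frac{\theta_t}2\sim\theta_t,\qquad G(\Psi_t)=\sin\frac{\theta_t}2\Big(1-\cos\frac{\theta_t}2\Big)\sim\frac{\theta_t^3}{16}.$$
These are the stated rates.

Finally, $r_0=0$ and $x_t>0$ for $t\ge1$, so no iterate is the equilibrium and both errors are always positive. The positive sequence $(t+1)\operatorname{dist}_F(\Psi_t)$ has a positive limit, so its infimum $c_\eta$ is positive. ∎

## 4 Last-Iterate Lower Bounds for OMMWU

### 4.1 Game construction

Following [SVX26, Section 5.1], take
$$U_{\rm M}=\tfrac13\big(-Z\otimes I+I\otimes Z+X\otimes Q\big).$$
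Again $\|U_{\rm M}\|_{\rm op}\le1$. With $x=\operatorname{Tr}[X\alpha]$, $z=\operatorname{Tr}[Z\alpha]$, and $b=\operatorname{Tr}[Q\beta]$, we have
$$3f=1-z-(2-x)b,\qquad3A(\beta)=(1-2b)I-Z+bX,\qquad3B(\alpha)=(1-z)I-(2-x)Q.\tag{4.1}$$

**Lemma 4.1 (Equilibrium and gap).** *The game $U_{\rm M}$ has value zero and the unique equilibrium $(P,P)$, and $G(\alpha,P)=(1-z)/3$. The equilibrium is strictly complementary: the slack matrices $A(P)$ and $-B(P)$ are positive definite on the kernel of $P$.*

*Proof.* Since $2-x\ge1$, Bob's only best response to any state is $P$. Against $P$ the payoff is $(1-z)/3$, which attains its minimum $0$ only at $\alpha=P$. This proves the first sentence. By (4.1), $A(P)=-B(P)=\frac23Q$. ∎

### 4.2 Why the construction delays convergence

The map $\Lambda$ drives a state toward a pure state exponentially fast, but it does not rotate that pure state toward $P$.

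**Lemma 4.2 (Exponential of a projector).** *For a pure state $\sigma$ and $q\ge0$,*
$$\Lambda(q\sigma)=\sigma+\frac{I-2\sigma}{1+\exp(q)},\qquad S\big(P\|\Lambda(q\sigma)\big)=q\operatorname{Tr}[Q\sigma]+\log\big(1+\exp(-q)\big).$$

*Proof.* The matrix $\exp(q\sigma)=\exp(q)\,\sigma+I-\sigma$ has trace $1+\exp(q)$. This gives the first formula and $\log\Lambda(q\sigma)=q\sigma-\log(1+\exp(q))I$. The second formula follows from $\operatorname{Tr}[P\sigma]=1-\operatorname{Tr}[Q\sigma]$. ∎

### 4.3 Proof of lower bounds

**Theorem 4.3 (Exact rates for OMMWU).** *Fix $\eta>0$ and put $\kappa=\eta/3$. There is $p_\infty\in(0,\infty)$, depending only on $\eta$, such that OMMWU on $U_{\rm M}$ from $(I/2,I/2)$ satisfies*
$$\operatorname{dist}_F(\Psi_t)\sim\frac{p_\infty}{\sqrt2\,\kappa t},\qquad G(\Psi_t)\sim\frac{p_\infty^2}{6\kappa^2t^2},\qquad S(\Psi^*\|\Psi_t)\sim\frac{p_\infty^2}{2\kappa t}.$$

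*Proof.*

**Step 1: Sum the increments.** The map $\Lambda$ ignores multiples of $I$, and $\log\Lambda(H)$ differs from $H$ by a multiple of $I$. The increments in (2.2) therefore add inside $\Lambda$. By (4.1), up to multiples of $I$, they are $\kappa(Z-b_sX)$ for Alice and $\kappa(2-x_s)P$ for Bob, where $b_s=\operatorname{Tr}[Q\beta_s]$ and $x_s=\operatorname{Tr}[X\alpha_s]$. Thus, for $t\ge1$,
$$\alpha_t=\Lambda(\kappa tZ-p_tX),\quad p_t=\kappa\Sigma_t[b],\qquad\quad\beta_t=\Lambda(q_tP),\quad q_t=\kappa\Sigma_t[2-x]\ge\kappa t.$$
Hence $0<b_t=1/(1+\exp(q_t))\le\exp(-\kappa t)$, and
$$p_t\longrightarrow p_\infty:=\kappa\sum_{s\ge1}b_s\in(0,\infty).$$

**Step 2: Pass to a pure pair.** Write $(p_t,\kappa t)=R_t\,n(\theta_t)$ with $R_t>0$ and $\theta_t\in(0,\pi/2)$, and put $s_t=\sin(\theta_t/2)$. Since $\tan\theta_t=p_t/(\kappa t)$,
$$R_t\ge\kappa t,\qquad R_t\sim\kappa t,\qquad s_t\sim\frac{p_\infty}{2\kappa t}.\tag{4.2}$$
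The pure state $\sigma_t=\rho(n(-\theta_t))$ satisfies $\operatorname{Tr}[Q\sigma_t]=s_t^2$ and $\kappa tZ-p_tX=R_t(2\sigma_t-I)$. So $\alpha_t=\Lambda(2R_t\sigma_t)$.

By Lemma 4.2, $\Psi_t$ is within $\mathcal O(\exp(-\kappa t))$ of $(\sigma_t,P)$. The distance and the gap are Lipschitz, and their values at $(\sigma_t,P)$ are given by (2.1) and Lemma 4.1. Lemma 4.2 gives the relative entropy directly. Up to additive errors $\mathcal O(\exp(-\kappa t))$, the distance, gap, and relative entropy therefore equal
$$\sqrt2\,s_t,\qquad\tfrac23s_t^2,\qquad2R_ts_t^2,$$
respectively. Substituting (4.2) finishes the proof. ∎

**Corollary 4.4 (Iteration complexity).** *Let $E_t\sim Ct^{-k}$ be any of the five errors in Theorems 3.3 and 4.3. There is $c>0$ with $E_t\ge c(t+1)^{-k}$ for all $t\ge0$. The first index $\tau$ with $E_\tau\le\varepsilon$ satisfies $\tau\sim(C/\varepsilon)^{1/k}$ as $\varepsilon\downarrow0$.*

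*Proof.* Every $E_t$ is positive; for OMMWU this holds because the iterates have full rank. The positive sequence $(t+1)^kE_t$ tends to $C>0$, which gives $c$. It follows that $\tau\to\infty$. Then $E_\tau\le\varepsilon<E_{\tau-1}$ gives $\varepsilon\sim C\tau^{-k}$. ∎

## 5 Conclusion and Discussion

Both lower bounds come from an angle whose reciprocal grows linearly. For OMMWU, the growth is visible in the summed increments. For OGDA, it follows from the half-angle identity, which also supplies the monotonicity needed for convergence.

The extension of Theorem 3.3 to all step sizes relies on this particular game and on the two players following the same trajectory. It does not imply that OGDA converges with large steps in other games.

## Appendix A The Remaining Lower Bounds

The following are Theorems 3.2 and 4.3 of [SVX26], with the original arguments condensed. Write $a=\operatorname{Tr}[Q\alpha]$ and $b=\operatorname{Tr}[Q\beta]$.

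**Proposition A.1 (Uniform averaging).** *For $U=\operatorname{diag}(-\frac12,-1,1,0)$, every feasible sequence with $\Psi_0=(I/2,I/2)$ satisfies $G\big(\frac1T\sum_{t=0}^{T-1}\Psi_t\big)\ge1/T$ for all $T\ge1$.*

*Proof.* The payoff $f=(-1+3a-b-ab)/2$ increases in $a$ and decreases in $b$. Hence $G=(3a+b)/2$. This function is affine and nonnegative, and $G(\Psi_0)=1$. ∎

**Proposition A.2 (Delay across initializations).** *Let $0<\mu\le1/4$, and choose $\theta_0\in(0,\pi/3]$ with $\sin^2(\theta_0/2)=\mu$. Run OGDA on $U=Q\otimes Q$ from $(\rho(n(\theta_0)),P)$. Then every $\alpha_t$ is pure, $\operatorname{dist}_F(\Psi_t)^2=2G(\Psi_t)$, and*
$$G(\Psi_t)\ge\mu(1-\mu)\exp\big(-\tfrac12\eta^2\mu(t-1)(t+2)\big)\qquad(t\ge1).$$
*In particular, $G(\Psi_t)>\mu/2=G(\Psi_0)/2$ for $0\le t\le1/(2\eta\sqrt\mu)$.*

*Proof.* Here $f=ab$, so $G=a$ and the equilibrium set is $\{P\}\times\mathcal D_2$. By (2.1), each update adds $(0,\eta b)$ to Alice's auxiliary vector and $(0,-\eta a)$ to Bob's before projecting.

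Alice therefore stays on the unit circle, at angles $\theta_t\in(0,\theta_0]$. So $a_t=\sin^2(\theta_t/2)\le\mu$ and $\operatorname{dist}_F(\Psi_t)^2=2a_t$. Bob stays on the vertical diameter, with $b_t\le\eta\mu t/2$.

Each of Alice's projections divides her first coordinate by at most $1+\eta b\le\exp(\eta b)$. Hence
$$\sin\theta_t\ge\sin\theta_0\,\exp(-\eta\Sigma_t[b])\ge\sin\theta_0\,\exp\big(-\tfrac14\eta^2\mu(t-1)(t+2)\big).$$
Square this, and use $a_t\ge\frac14\sin^2\theta_t$ and $\frac14\sin^2\theta_0=\mu(1-\mu)$. The last claim follows from $(t-1)(t+2)\le2t^2$ and $\frac34\exp(-\frac14)>\frac12$. ∎

## References

[JW09] R. Jain and J. Watrous. Parallel approximation of non-interactive zero-sum quantum games. *IEEE Conference on Computational Complexity*, 2009.

[OSW21] H. Ochiai, Y. Sekiguchi, and H. Waki. Exact convergence rates of alternating projections for nontransversal intersections. arXiv:2108.06026, 2021.

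[Pop80] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes* 28, 845–848, 1980.

[SVX26] Y. Su, E.-V. Vlatakis-Gkaragkounis, and P. Xiong. Average- and last-iterate lower bounds for optimistic matrix mirror-prox in quantum zero-sum games. arXiv:2609.38835, 2026.

[VVMP+25] F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, and M. I. Jordan. A quadratic speedup in finding Nash equilibria of quantum zero-sum games. *Quantum* 9, 1737, 2025.

[WLZL21] C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *International Conference on Learning Representations*, 2021. arXiv:2006.09517.
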